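\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[algo2e,vlined,linesnumbered,tworuled]{algorithm2e}

\newcommand{\IMA}{\textsc{IMA}\xspace}
\newcommand{\FIMA}{\textsc{FreeIMA}\xspace}
\newcommand{\FREL}{\textsc{FreeRel}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Recommending links beyond the seeds:\\ a sharp budget threshold for links of equal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Severini, and Velaj showed how to recommend $k$ links that approximately maximize the influence of given seeds in the Independent Cascade model, provided that every link starts at a seed. We ask when this restriction can be dropped. We consider directed networks in which any missing link may be added, every new link has the same propagation probability $q$, and the existing edges have probability at least $q$.

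The approximability changes abruptly at $k=1/q^2$. For every fixed $\delta>0$, a randomized algorithm achieves a constant factor when $k\geq(1+\delta)/q^2$. For every fixed rational $\delta\in(0,1)$ and every $\epsilon>0$, a factor $q^{1-\epsilon}$ is $NP$-hard to achieve when $k=\lfloor(1-\delta)/q^2\rfloor$ and there is one seed. This almost matches the factor $\Omega(q)$ that links from the seed always guarantee. The same threshold holds for maximizing two-terminal reliability by adding links.
\end{abstract}

\section{Introduction}

A social network can help some of its users to spread their contents by suggesting new connections. D'Angelo, Severini, and Velaj~\cite{DSV} formalized this task as \emph{Influence Maximization with Augmentation} (\IMA). Given a set $A$ of seeds, one adds $k$ links so as to maximize the expected number of nodes reached from $A$ in the Independent Cascade Model (ICM). They require every link to start at a seed. The objective is then submodular, and a greedy algorithm achieves a factor $1-1/e-\epsilon$.

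The owner of the network, however, can suggest a link to anyone, and has a reason to do so. If a new link transmits with a small probability $q$, a single seed has only one attempt at each user. Links among other users can multiply these attempts. They also destroy submodularity, because a link is worthless until its tail is reached.

This raises the following question: \emph{for which budgets can an efficient algorithm guarantee substantially more by linking arbitrary users than by linking the seeds alone?} We show that a sharp transition occurs at $k=1/q^2$, the budget at which a clique of new links becomes supercritical. Slightly above it, such a clique gives a constant approximation on every network. Slightly below it, the existing edges may supply what is missing, but finding where they do so is $NP$-hard.

\subsection{Related works}

For links that start at the seeds, Chen et al.~\cite{CST} give a scalable $(1-1/e-\epsilon)$-approximation and observe that this factor is optimal. Cor\`o et al.~\cite{CDV} study the same restriction in the Linear Threshold Model.

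When links may start elsewhere, Castiglioni et al.~\cite{CFGL} prove that the increase in influence cannot be approximated within any constant, unless $P=NP$. Ke et al.~\cite{KKHR} add $k$ edges of a common probability to maximize two-terminal reliability. They rule out a PTAS and propose heuristics. Both reductions prescribe which pairs of nodes can usefully be linked, whereas in our setting every missing pair is available and equally strong. Bhaskara et al.~\cite{BCJ} allow all pairs in undirected networks with a uniform probability, but maximize the \emph{minimum} connection probability. Their guarantees use more than $k$ edges or lose factors that depend on $k$ and on the probability. We know of no earlier constant approximation for influence with unrestricted links, nor of a threshold in the budget.

We borrow several tools. Spectral upper bounds on the size of a cascade are due to Draief et al.~\cite{DGM} and Lemonnier et al.~\cite{LSV}, and Tong et al.~\cite{TPE} add edges to raise the leading eigenvalue. Brualdi and Hoffman~\cite{BH} showed that complete blocks maximize the spectral radius of a $0/1$ matrix with a given square number of ones, and we use the staircase rearrangement from that literature. Reachability in a random digraph was analyzed through branching processes by Karp~\cite{Karp}. The idea of counting only paths with one modified edge, to obtain a submodular lower bound, appears in the work of Lin et al.~\cite{LCL}.

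\subsection{Our results}

We call \FIMA the problem in which any missing link can be added with probability $q$ and the existing edges have probability at least $q$. The value $q$ is part of the input. Let $\lambda=q\sqrt{k}$. The table summarizes our bounds. The algorithms are randomized and work for any seed set, and the hardness results use one seed.

\begin{center}
\begin{tabular}{lll}
\hline
Budget & Achievable factor & $NP$-hard factor\\
\hline
$k\leq q^{-1/2}$ & $\Omega(1)$ & \\
$k\approx q^{-\alpha}$, fixed $1<\alpha<2$ & $\Omega(q)$ & $(qk)^{-1+\epsilon}$\\
fixed $\lambda<1$ & $\Omega(q)$ & $q^{1-\epsilon}$\\
$\lambda>1$ & $\Omega(\min\{1,\lambda-1\}^2)$ & \\
large $\lambda$ & $1-1/e-\epsilon-O(\lambda^{-1/2})$ & \\
\hline
\end{tabular}
\end{center}

The factor $\Omega(q)$ is achieved by the algorithm of~\cite{DSV} (Section~\ref{sec:greedy}). Hence, for one seed and fixed $\lambda<1$, leaving the seed cannot improve the worst-case factor by any power of $q$ (Section~\ref{sec:hard}). For fixed $\lambda>1$ it improves the factor from $\Theta(q)$ to a constant (Section~\ref{sec:above}).

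The threshold cannot be lowered even if all existing edges have probability exactly $q$: for such networks we prove hardness with $\lambda$ arbitrarily close to $1$. We also obtain the same threshold for the reliability problem of~\cite{KKHR} on directed networks. For both problems, the hardness at fixed $\lambda<1$ excludes a factor $n^{-1+\epsilon}$, where $n$ is the number of nodes.

The reduction starts from the exact Clique problem and needs no PCP theorem. A clique changes the growth rate of the best cascade by an inverse polynomial amount, and we tune the network so that this change crosses the critical point.

\section{Preliminaries}

An instance consists of a directed graph $G=(V,E)$ with $n$ nodes, a nonempty seed set $A\subseteq V$, an integer $k\geq1$, a rational $q\in(0,1]$, and a probability $p_e\geq q$ for each $e\in E$. There are no loops or parallel edges. A \emph{link} is an ordered pair of distinct nodes that is not in $E$, and it has probability $q$. The condition $p_e\geq q$ says that an established tie is at least as strong as a suggested one. Without it, edges of probability $0$ could forbid arbitrary links.

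For a set $S$ of links, let $G(S)=(V,E\cup S)$. Every edge of $G(S)$ is \emph{live} independently with its probability, and $\sigma(A,S)$ is the expected number of nodes reachable from $A$ along live edges. This equals the influence of $A$ under ICM~\cite{KKT}. The \FIMA problem is to maximize $\sigma(A,S)$ subject to $|S|\leq k$, and $\OPT$ is its optimal value. The \IMA problem also requires $S\subseteq A\times V$. In \FREL we are given one seed $a$ and a target $z\neq a$, and we choose at most $k$ arbitrary links to maximize the probability that $z$ is reached from $a$.

We use the following known results.

\begin{theorem}[\cite{DSV,KKT,NWF}]\label{th:known}
For every $A\subseteq V$, the function $T\mapsto\sigma(A\cup T,\emptyset)$ on sets of nodes and the function $S\mapsto\sigma(A,S)$ on sets of links in $A\times V$ are monotone and submodular. Under a cardinality constraint, the greedy algorithm with sampled values maximizes either function within a factor $1-1/e-\epsilon$, with high probability and in time polynomial in the input size and $1/\epsilon$.
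\end{theorem}

We write \Greedy for this algorithm applied to \IMA. All our approximation guarantees hold with high probability in the same sense.

\begin{theorem}[\cite{MS}]\label{th:ms}
Let $H$ be a graph with no clique of size $\kappa\geq2$, and give its vertices weights $y_u\geq0$. Then $\sum y_uy_v\leq\left(1-\frac{1}{\kappa-1}\right)\left(\sum_uy_u\right)^2$, where the first sum is over ordered pairs of adjacent vertices.
\end{theorem}

Norms of vectors are Euclidean, and norms of matrices are the corresponding operator norms.

\section{The \FIMA problem below the threshold}

\subsection{Hardness of approximation}\label{sec:hard}

\begin{theorem}\label{th:hard}
Fix $\epsilon\in(0,1)$ and rationals $\delta\in(0,1)$ and $\alpha\in(1,2)$. Unless $P=NP$, no deterministic polynomial-time algorithm approximates \FIMA or \FREL within a factor $(qk)^{-1+\epsilon}$ on any one of the following classes, even with one seed and with $q$ below any given positive constant:
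\begin{enumerate}
\item[(a)] instances with $k=\lfloor(1-\delta)/q^2\rfloor$;
\item[(b)] instances with $k=\lfloor q^{-\alpha}\rfloor$;
\item[(c)] instances with $(1-\delta)/q^2\leq k<1/q^2$ and $p_e=q$ for all $e\in E$.
\end{enumerate}
In (a) and (c), the same holds for the factors $q^{1-\epsilon}$ and $n^{-1+\epsilon}$. Randomized algorithms are excluded unless $NP\subseteq BPP$.
\end{theorem}

We first describe the reduction and then analyze it in four lemmas. We are given a graph $H$ with $N$ vertices and an integer $3\leq\kappa\leq N$, and we must decide whether $H$ has a clique of size $\kappa$. We may assume that $N$ is large. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the other parameters.

\paragraph{Parameters.}
Take a prime $r\in[N^{14},2N^{14}]$ and define
\[
h=1-\frac1\kappa,\qquad \xi=\frac{1}{r\kappa^2}\geq\frac{1}{2N^{16}},\qquad
\tau=\left\lfloor\sqrt{k}\left(1+\frac{h}{2r}-\frac{\xi}{4}\right)\right\rfloor .
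\]
The construction works for all $k$ and $q$ such that
\begin{equation}\label{eq:assume}
qk\geq N^{60},\qquad\text{and either}\quad \lambda\leq1-1/N\quad\text{or}\quad q=1/\tau .
\end{equation}
Since $k\geq N^{60}$, we have $\sqrt k<\tau\leq\sqrt k(1+\frac1{2r})$. Let
\[
c=1-q\tau,\qquad D=\frac{1}{q\tau}=\frac1{1-c},\qquad d=\lceil ND\rceil .
\]
In the first case of~\eqref{eq:assume}, $q\tau+q\leq(1-\frac1N)(1+\frac1{2r})+N^{-30}\leq1$, so $c\geq q$. In the second case, $c=0$. In both cases $D\geq1$, and
\begin{equation}\label{eq:d}
d\leq 2ND\leq\frac{2N}{qk}\sqrt k\leq 2N^{-59}\sqrt k .
\end{equation}
Let $b$ be the largest multiple of $r^2d$ with $\kappa b\leq\sqrt k(1+\frac h{2r})$, and let $t=\kappa b$. By~\eqref{eq:d}, $\kappa r^2d=o(\xi\sqrt k)$. Therefore
\begin{equation}\label{eq:t}
(1+\xi/5)\,\tau\leq t\leq(1+o(1))\,\tau,\qquad b\leq\sqrt k/2 .
\end{equation}

\paragraph{The network.}
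For each vertex $u$ of $H$, create a \emph{cloud} $V_u$ of $b$ nodes. Label its nodes with the points of $\mathbb F_r^2$, using each label $b/r^2$ times. There are two kinds of edges.
\begin{itemize}
\item For each ordered pair $(u,v)$ of adjacent vertices, a node of $V_u$ labelled $(s_1,s_2)$ has an edge of probability $q$ to a node of $V_v$ labelled $(s_1',s_2')$ whenever $s_2+s_2'=s_1s_1'$. Let $W$ be the set of these edges. Each node of $V_u$ has exactly $b/r$ out-neighbours and $b/r$ in-neighbours in $V_v$.
\item Each cloud is split into \emph{groups} of $d$ nodes. If $c>0$, every group carries a directed cycle of length $d$ whose edges have probability $c$.
\end{itemize}
Finally, add two isolated nodes, the seed $a$ and the target $z$. We have $n=Nb+2\leq N\sqrt k$.

The edges of $W$ act as links that have already been paid for, and a clique of $H$ is where they are most useful. The cycles compensate for the distance between $\lambda$ and $1$.

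For a set $S$ of links, let $M_S$ be the $0/1$ adjacency matrix of $W\cup S$ on $V\setminus\{a\}$, and let
\[
\rho(S)=\max\{x^\top M_Sx:\|x\|=1\}.
\]
The maximum is attained at a nonnegative vector. Our first two lemmas bound $\rho(S)$ when $H$ has no large clique.

\begin{lemma}\label{lem:sparse}
If $H$ has no clique of size $\kappa$, then every set $U$ of at most $\sqrt k$ nodes spans at most $k\left(h/r-\xi+o(\xi)\right)$ edges of $W$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the $r^2\times r^2$ matrix of the relation $s_2+s_2'=s_1s_1'$. It is symmetric, with row sums $r$. Two labels with different first coordinates have exactly one common neighbour, and two distinct labels with the same first coordinate have none. Thus $\Gamma^2=rI+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. As $J'$ is positive semidefinite, $\|\Gamma x\|^2\leq r\|x\|^2$ for every $x$ orthogonal to the all-ones vector. Hence $\|\Gamma-J/r\|\leq\sqrt r$.

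The matrix of $W$ between two adjacent clouds is obtained from $\Gamma$ by repeating each row and column $b/r^2$ times. So it differs from the matrix with constant entries $1/r$ by at most $br^{-3/2}$ in norm. Put $y_u=|U\cap V_u|$ and sum over ordered adjacent pairs. By Theorem~\ref{th:ms} and the Cauchy--Schwarz inequality, the number of edges of $W$ inside $U$ is at most
\[
\sum_{(u,v)}\left(\frac{y_uy_v}{r}+\frac{b\sqrt{y_uy_v}}{r^{3/2}}\right)
\leq\left(1-\frac1{\kappa-1}\right)\frac{|U|^2}{r}+\frac{Nb|U|}{r^{3/2}} .
\]
The first term is at most $k(h/r-\xi)$, since $\frac1{\kappa-1}\geq\frac1\kappa+\frac1{\kappa^2}$. The second is at most $Nkr^{-3/2}\leq N^{-4}\xi k$.
\end{proof}

The next lemma handles arbitrary sets of links. It shows that a set with large $\rho(S)$ can profit from $W$ only on about $\sqrt k$ nodes.

\begin{lemma}\label{lem:rho}
If $H$ has no clique of size $\kappa$ and $|S|\leq k$, then $\rho(S)\leq(1-\xi/5)\tau$.
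\end{lemma}

\begin{proof}
Let $x$ be a nonnegative unit vector, and number the nodes so that $x_1\geq x_2\geq\cdots$. Let $U$ be the set of nodes with index at most $\sqrt k$, and let $\eta=\sum_{i\notin U}x_i^2$. The row and column sums of the matrix of $W$ are at most $Nb/r$, so its norm is at most $\beta:=N\sqrt k/(2r)$.

Among the sets of at most $k$ index pairs, diagonal pairs included, take one that maximizes $\sum x_ix_j$. Replacing a pair by a missing pair that is coordinatewise smaller does not decrease the sum. We may therefore assume that, together with $(i,j)$, the set contains every $(i',j')$ with $i'\leq i$ and $j'\leq j$. Then each of its pairs has $ij\leq k$, and so has at least one index in $U$. The sum of $x_i^2x_j^2$ over all pairs with an index in $U$ is $1-\eta^2$. The Cauchy--Schwarz inequality gives
\[
\sum_{(i,j)\in S}x_ix_j\leq\sqrt{k(1-\eta^2)},\qquad\text{and so}\qquad
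x^\top M_Sx\leq\sqrt k\,(1-\eta^2/2)+\beta ,
\]
where links incident to $a$ are ignored. If $\eta^2>N/r$, this yields $x^\top M_Sx<\sqrt k$.

Assume now that $\eta^2\leq N/r$, and let $w$ be the number of edges of $W$ inside $U$. These edges and the links form at most $k+w$ pairs. By Cauchy--Schwarz they contribute at most $\sqrt{k+w}\leq\sqrt k\,(1+\frac{w}{2k})$ to $x^\top M_Sx$. Every other edge of $W$ has an endpoint outside $U$, so together these contribute at most
\[
2\beta\sqrt\eta\leq\sqrt k\,(N/r)^{5/4}\leq N^{-1/4}\xi\sqrt k .
\]
By Lemma~\ref{lem:sparse}, in both cases
\[
x^\top M_Sx\leq\sqrt k\left(1+\frac h{2r}-\frac\xi2+o(\xi)\right)=\left(1-\frac\xi4+o(\xi)\right)\tau .\qedhere
\]
\end{proof}

We now show that this small deficit keeps the cascade small.

\begin{lemma}\label{lem:sub}
For any $H$, if $\rho(S)\leq(1-\xi/5)\tau$, then $\sigma(\{a\},S)\leq N^{18}$, and $z$ is reached with probability at most $qN^{18}$.
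\end{lemma}

\begin{proof}
The matrix of the probabilities of $G(S)$ on $V\setminus\{a\}$ is $P=cZ+qM_S$, where $Z$ is the matrix of the cycles and $\|Z\|\leq1$. Let $\gamma=q\tau\xi/5$. For every real vector $x$,
\[
x^\top Px\leq\left(c+q\rho(S)\right)\|x\|^2\leq(1-\gamma)\|x\|^2 .
\]
Applying this to a Perron eigenvector shows that the spectral radius of $P$ is less than $1$, so $\sum_{j\geq0}P^j=(I-P)^{-1}$. Moreover, $\|x\|\,\|(I-P)x\|\geq x^\top(I-P)x\geq\gamma\|x\|^2$, so $\|(I-P)^{-1}\|\leq1/\gamma$.

Every edge that leaves $a$ has probability $q$. A union bound over the paths that start at $a$ gives
\[
\sigma(\{a\},S)\leq1+q\,\mathbf 1^\top(I-P)^{-1}\mathbf 1\leq1+\frac{5n}{\tau\xi}\leq1+\frac{5N}{\xi}\leq N^{18}.
\]
If $z$ is reached, then some node $u$ is reached by a path that avoids $z$, and $(u,z)$ is a live link. These two events are independent. Summing over $u$ gives the bound $q\,\sigma(\{a\},S)$.
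\end{proof}

Conversely, a clique of $H$ lets us build a supercritical cascade within the budget.

\begin{lemma}\label{lem:super}
If $H$ has a clique of size $\kappa$, then there is a set $S$ of at most $k$ links such that $\sigma(\{a\},S)\geq qk/N^{34}$ and $z$ is reached with probability at least $q^2k/(2N^{34})$.
\end{lemma}

\begin{proof}
Let $U$ be the union of the clouds of the clique. It has $t$ nodes and spans $\kappa(\kappa-1)b^2/r=ht^2/r$ edges of $W$. Let $S$ consist of all links in $(\{a\}\cup U)\times U$ and in $U\times\{z\}$. Then
\[
|S|\leq t^2\left(1-\frac hr\right)+t\leq k\left(1+\frac h{2r}\right)^2\left(1-\frac hr\right)+t\leq k-\frac{3h^2k}{4r^2}+t\leq k .
\]

The set $U$ consists of $m=t/d$ groups, and every ordered pair of nodes in different groups is now an edge of probability $q$. We explore a part of the cascade. If some link from $a$ to $U$ is live, we choose one, declare the group of its head \emph{touched}, and call the head its \emph{entry}. Since $qt\leq1+o(1)$, this happens with probability $1-(1-q)^t\geq qt/2$.

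We then process the touched groups one at a time. From the entry, we follow the cycle for as long as its edges are live. This gives a \emph{run} of $L$ reached nodes, with $1\leq L\leq d$. Next we expose the edges from the run to all untouched groups. Each group that receives a live edge becomes touched, with the head of one such edge as its entry. No edge is exposed twice.

Independently of the past, $\mathbb P[L\geq j]=c^{j-1}$ for $1\leq j\leq d$ (so $L=1$ if $c=0$). Since $c^d\leq e^{-d/D}\leq e^{-N}$,
\[
\E L=D(1-c^d)\geq D(1-e^{-N}),\qquad \E L^2\leq\frac{1+c}{(1-c)^2}\leq2D^2 .
\]
Let $m'=\lceil\xi m/20\rceil$. By~\eqref{eq:d}, $m'/m=\xi/20+o(\xi)$. Until $m'$ groups are touched, the exploration dominates a branching process whose offspring variable $X$, given $L$, is binomial with parameters $m-m'$ and $1-(1-q)^{dL}$. The latter parameter lies between $qdL-(qdL)^2/2$ and $qdL$. Using $qD=1/\tau$, \eqref{eq:d} and~\eqref{eq:t}, we get
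\begin{align*}
\E X&\geq\left(1-\frac{m'}m\right)\frac t\tau\left(1-e^{-N}-\frac d\tau\right)\geq1+\frac\xi8,\\
\E[X(X-1)]&\leq 2(t/\tau)^2\leq3 .
\end{align*}
The survival probability $s$ of this process is positive and satisfies
\[
1-s=\E(1-s)^X\leq1-s\,\E X+\frac{s^2}{2}\,\E[X(X-1)] .
\]
Hence $s\geq\xi/12$, and the expected number of touched groups is at least $(qt/2)(\xi/12)m'$.

Let $Y$ be the total length of the runs. The length of a run is independent of the event that its group is touched. Therefore
\[
\sigma(\{a\},S)\geq\E Y\geq\frac D2\cdot\frac{qt}2\cdot\frac\xi{12}\cdot\frac{\xi t}{20d}\geq\frac{qk\,\xi^2}{1920N}\geq\frac{qk}{N^{34}} .
\]
The links into $z$ have not been exposed, and $qY\leq qt\leq1+o(1)$. So $z$ is reached with probability at least $\E[1-(1-q)^Y]\geq q\,\E Y/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $C$ be a large integer that depends only on $\epsilon$ and $\alpha$. In cases (a) and (b), take $q=N^{-C}$ and the prescribed $k$. In case (c), take $k=N^{2C}$ and $q=1/\tau$. In this case there are no cycles and $1-1/r\leq\lambda<1$. For large $N$, condition~\eqref{eq:assume} holds, the instance belongs to the required class, and it is built in polynomial time.

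For both objectives, the bound of Lemma~\ref{lem:super} exceeds that of Lemma~\ref{lem:sub} by a factor of at least $g=qk/(2N^{52})$. For large $C$ we have $(qk)^{-1+\epsilon}g>1$. In cases (a) and (c) we have $qk=\Theta(1/q)$ and $n=O(N/q)$, so also $q^{1-\epsilon}g>1$ and $n^{-1+\epsilon}g>1$.

Run the supposed approximation algorithm, and test whether its output $S$ satisfies $\rho(S)\leq(1-\xi/5)\tau$. This takes polynomial time, as it amounts to checking that the rational matrix $(1-\xi/5)\tau I-(M_S+M_S^\top)/2$ is positive semidefinite. If $H$ has no clique of size $\kappa$, the test succeeds by Lemma~\ref{lem:rho}. If it has one, then by Lemma~\ref{lem:super} the value of $S$ exceeds the bound of Lemma~\ref{lem:sub}, so the test fails. We have thus decided Clique.
\end{proof}

\subsection{Greedy approximation algorithms}\label{sec:greedy}

We give two guarantees that hold for every budget. The first almost matches cases (a) and (c) of Theorem~\ref{th:hard}. The second gives a constant factor for $k\leq q^{-1/2}$.

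\begin{theorem}\label{th:greedy}
For every $\epsilon>0$:
\begin{enumerate}
\item[(i)] \Greedy approximates \FIMA within a factor $(1-1/e-\epsilon)\left(1-(1-q)^{|A|}\right)$;
\item[(ii)] \FIMA can be approximated in randomized polynomial time within a factor $(1-1/e-\epsilon)/(1+qk^2)$.
\end{enumerate}
\end{theorem}

The proof uses a lemma that moves the tails of all links into a prescribed set. We need it again in Section~\ref{sec:above}.

\begin{lemma}\label{lem:move}
Let $A\subseteq B\subseteq V$ and $\varphi=1-(1-q)^{|B|}$. For every set $S$ of links there is a set of links $S'\subseteq B\times V$ with $|S'|\leq|S|$ and $\sigma(B,S')\geq\varphi\,\sigma(A,S)$.
\end{lemma}

\begin{proof}
For $v\notin B$, let $j_v$ be the number of links of $S$ with head $v$. Put in $S'$ exactly $j_v$ links from $B$ to $v$, or all such links if there are fewer. Say that $v$ is \emph{hit for $S$} if a link of $S$ with head $v$, or an edge of $E$ from $B$ to $v$, is live. Let $\pi_v$ be the probability of this event, and define $\pi_v'$ in the same way for $S'$. If $v$ received $j_v$ links, then $\pi'_v=\pi_v$. Otherwise every node of $B$ has an edge to $v$ in $G(S')$, so $\pi_v'\geq\varphi$. In both cases $\pi'_v\geq\varphi\pi_v$.

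Fix a node $w\notin B$ and the outcomes of the edges of $E$ inside $V\setminus B$. Let $R\subseteq V\setminus B$ be the set of nodes that reach $w$ along these edges. The hits are independent of $R$ and of each other.

Suppose that a live path of $G(S)$ leads from $A$ to $w$. Consider its last edge that is a link or has its tail in $B$. The head of this edge lies in $R$ and is hit for $S$. Conversely, if a node of $R$ is hit for $S'$, then $B$ reaches $w$ in $G(S')$. Finally,
\[
1-\prod_{v\in R}(1-\varphi\pi_v)\geq\varphi\Big(1-\prod_{v\in R}(1-\pi_v)\Big),
\]
because the left side is concave in $\varphi\in[0,1]$ and vanishes at $0$. We average over $R$ and sum over $w$. The nodes of $B$ count fully in $\sigma(B,S')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:greedy}]
Part (i) follows from Lemma~\ref{lem:move} with $B=A$ and Theorem~\ref{th:known}.

For (ii), let $F(S)\leq\sigma(A,S)$ be the expected number of nodes reached from $A$ by a live path that contains at most one link. Once the outcomes of all edges and all possible links are fixed, this number is a coverage function of $S$. So $F$ is monotone and submodular. It lies in $[1,n]$ and can be estimated by sampling. The greedy algorithm therefore finds a set with $F(S)\geq(1-1/e-\epsilon)F^*$, where $F^*=\max_{|S|\leq k}F(S)$.

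Let $v$ maximize $\sigma(\{v\},\emptyset)$, and call this value $\sigma_1$. Either $v$ is a seed, or a seed can be joined to $v$ by an existing edge or a single link. Thus $F^*\geq q\sigma_1$.

If a node is reached but not counted by $F$, then there are two distinct live links such that the node is reachable, along edges of $E$, from the head of the second. A union bound over the ordered pairs of links gives $\OPT\leq F^*+k^2q^2\sigma_1\leq(1+qk^2)F^*$.
\end{proof}

\section{Approximation algorithms for \FIMA above the threshold}\label{sec:above}

When $\lambda>1$, the budget pays for a supercritical clique on nodes of our choice. Algorithm~\ref{alg:clique} places such a clique on $t$ influential nodes and joins a seed to all of them, which takes at most $t^2$ links. It then spends the rest of the budget as if these nodes were seeds.

\begin{algorithm2e}[ht]
\caption{Clique algorithm for \FIMA.}
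\label{alg:clique}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An instance of \FIMA and an integer $1\leq t\leq\min\{\sqrt k,n-1\}$}
\Output{A set of at most $k$ links}
Choose a seed $a\in A$\;
Greedily select $T\subseteq V\setminus\{a\}$ with $|T|=t$ to maximize $\sigma(A\cup T,\emptyset)$\;
$K:=$ the set of all links in $(\{a\}\cup T)\times T$\;
$S:=$ the output of \Greedy on $G$ with seeds $A\cup T$ and budget $k-t^2$\;
\Return $K\cup S$\;
\end{algorithm2e}

Let $\zeta_t$ be the probability that a given vertex reaches another given vertex in the random digraph on $t+1$ vertices with edge probability $q$. The first lemma shows that treating $T$ as a set of seeds loses only a factor $\zeta_t$.

\begin{lemma}\label{lem:clique}
Algorithm~\ref{alg:clique} satisfies $\sigma(A,K\cup S)\geq\zeta_t\,\sigma(A\cup T,S)$. Moreover, for every integer $j\geq1$ with $q(t-j)>1$,
\[
\zeta_t\geq\left(1-\frac1{q(t-j)}\right)\left(1-e^{-qj}\right).
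\]
\end{lemma}

\begin{proof}
Fix the outcomes of the edges of $G(S)$ whose head is outside $T$. They determine whether a node $w$ is reachable from $A\cup T$, since any path can be started at its last node in $A\cup T$. If $w$ is reachable, choose a node $u\in A\cup T$ that reaches it along the fixed edges. If $u\in A$, we are done. Otherwise we use the pairs of distinct nodes in $(\{a\}\cup T)\times T$. They are all edges of $G(K\cup S)$, they have probability at least $q$, and none of them has been fixed. So $a$ reaches $u$ with probability at least $\zeta_t$. Averaging and summing over $w$ proves the first claim.

For the second claim, set the target vertex aside and explore the other $t$ vertices from the source. Until $j$ vertices are discovered, the exploration dominates a branching process with binomial offspring of parameters $t-j$ and $q$. Let $\mu=q(t-j)$. The generating function of the offspring at $1/\mu$ is at most $e^{1-\mu}\leq1/\mu$, so the extinction probability is at most $1/\mu$. Once $j$ vertices are discovered, one of them has a live edge to the target with probability at least $1-e^{-qj}$.
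\end{proof}

Close to the threshold, the clique uses almost the whole budget. The next lemma shows that the nodes of $T$ alone are then enough.

\begin{lemma}\label{lem:upper}
Let $\sigma_t^*=\max_{|T|\leq t}\sigma(A\cup T,\emptyset)$. Then $\OPT\leq(1+qk/t)\,\sigma^*_t$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of heads of the live links in an optimal solution. It is independent of the outcomes on $E$, and $\E|Q|\leq qk$. Every reached node is reachable from $A\cup Q$ along edges of $E$, so $\OPT\leq\E\,\sigma(A\cup Q,\emptyset)$. Splitting $Q$ into at most $1+|Q|/t$ parts of size at most $t$ gives $\sigma(A\cup Q,\emptyset)\leq(1+|Q|/t)\sigma_t^*$.
\end{proof}

\begin{theorem}\label{th:above}
Let $\lambda=q\sqrt k>1$ and $\delta=\min\{1,\lambda-1\}$. In randomized polynomial time, \FIMA can be approximated within each of the factors
\[
\frac{\delta^2}{25(1+\lambda^2)}\qquad\text{and}\qquad1-\frac1e-\epsilon-O(\lambda^{-1/2}),
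\]
for any fixed $\epsilon>0$. In particular, it can be approximated within $\Omega(\delta^2)$, with an absolute constant. \FREL can be approximated within $\delta^2/15$.
\end{theorem}

\begin{proof}
If $k\geq n(n-1)$, adding all links is optimal. Otherwise every positive integer $t\leq\sqrt k$ is a valid input for Algorithm~\ref{alg:clique}.

For the first factor, we run the greedy procedures with accuracy $0.6<1-1/e$. If $q\geq\delta/8$, Theorem~\ref{th:greedy}(i) gives a factor $0.6\,\delta/8$, which suffices. If $q<\delta/8$, let $t=\lfloor(1+\delta)/q\rfloor\leq\sqrt k$ and $j=\lceil\delta/(4q)\rceil$. Then $q(t-j)\geq1+3\delta/4-2q\geq1+\delta/2$, so
\[
\zeta_t\geq\frac{\delta}{2+\delta}\left(1-e^{-\delta/4}\right)\geq\frac\delta3\cdot\frac\delta5 .
\]
Since $qt\geq1$, we also have $qk/t\leq\lambda^2$. By Lemmas~\ref{lem:clique} and~\ref{lem:upper},
\[
\sigma(A,K\cup S)\geq\zeta_t\,\sigma(A\cup T,\emptyset)\geq\frac{\delta^2}{15}\cdot0.6\,\sigma_t^*\geq\frac{\delta^2}{25(1+\lambda^2)}\,\OPT .
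\]

For the second factor, we may assume $\lambda\geq16$. Let $t=\lfloor\sqrt\lambda/q\rfloor$ and $j=\lfloor t/2\rfloor$. Then $t^2\leq k/\lambda$ and $qt\geq\sqrt\lambda-1$, and Lemma~\ref{lem:clique} gives $\zeta_t\geq1-O(\lambda^{-1/2})$. By Lemma~\ref{lem:move} with $B=A\cup T$, some set $S'$ of at most $k$ links from $B$ has $\sigma(B,S')\geq(1-e^{-qt})\OPT$. By submodularity, some subset of $S'$ with at most $k-t^2$ links retains a fraction $(k-t^2)/k\geq1-1/\lambda$ of this value. Hence
\[
\sigma(A,K\cup S)\geq\zeta_t\left(1-\frac1e-\epsilon\right)\left(1-\frac1\lambda\right)\left(1-e^{-qt}\right)\OPT ,
\]
as claimed. To obtain $\Omega(\delta^2)$, use the first factor when $\lambda$ is below a large absolute constant and the second one otherwise.

For \FREL, if $q\geq\delta/8$, we add the pair $(a,z)$ unless it is already an edge. Otherwise we take $t=\lfloor(1+\delta)/q\rfloor$ and build $K$ on any $t$ nodes of $V\setminus\{a\}$ that include $z$. In both cases $z$ is reached with probability at least $\delta^2/15$, and the optimum is at most $1$.
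\end{proof}

Links that do not start at a seed are necessary for this theorem. Fix $\lambda\in(1,2]$, and take one seed and $\lfloor\sqrt k\rfloor$ other nodes, with no edges. Every solution of \IMA has value at most $1+\lambda$, while the clique has value $\Omega(\delta^2/q)$. So, for one seed, Theorem~\ref{th:greedy}(i) is tight up to a constant factor.

\section{Conclusion and future research}

We studied directed networks in which all suggested links have probability $q$ and the existing edges are at least as strong. The budget $1/q^2$ separates two regimes. At any fixed fraction of it, and with one seed, linking the seed alone is optimal among polynomial-time algorithms up to a factor $q^\epsilon$ in the worst case, unless $NP\subseteq BPP$. At any fixed multiple greater than one, a clique of recommendations gives a constant factor.

Several questions remain open. We do not know whether the order $(\lambda-1)^2$ is optimal just above the threshold, or what the best factor is at $\lambda=1$. For $k=q^{-\alpha}$, our bounds do not match when $1<\alpha<2$, and we prove no hardness when $1/2<\alpha\leq1$. When all existing edges have probability exactly $q$, our reduction needs $\lambda$ to tend to $1$, and it would be interesting to treat every fixed $\lambda<1$. Undirected networks and links with different costs are also natural next cases.

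\begin{thebibliography}{99}
\small

\bibitem{BCJ} A.~Bhaskara, A.~Crane, S.~Jain, M.~M.~H.~U. Mazumder, B.~D. Sullivan, and P.~Yalamanchili. Optimizing probabilistic propagation in graphs by adding edges. arXiv:2407.02624.

\bibitem{BH} R.~A. Brualdi and A.~J. Hoffman. On the spectral radius of $(0,1)$-matrices. \emph{Linear Algebra and its Applications}, 65, 1985.

\bibitem{CFGL} M.~Castiglioni, D.~Ferraioli, N.~Gatti, and G.~Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. arXiv:1911.06198.

\bibitem{CST} X.~Chen, Y.~Song, and J.~Tang. Link recommendation to augment influence diffusion with provable guarantees. In \emph{WWW}, 2024. arXiv:2402.19189.

\bibitem{CDV} F.~Cor\`o, G.~D'Angelo, and Y.~Velaj. Link recommendation for social influence maximization. \emph{ACM Transactions on Knowledge Discovery from Data}, 15, 2021.

\bibitem{DSV} G.~D'Angelo, L.~Severini, and Y.~Velaj. Recommending links through influence maximization. \emph{Theoretical Computer Science}, 764, 2019. arXiv:1706.04368.

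\bibitem{DGM} M.~Draief, A.~Ganesh, and L.~Massouli\'e. Thresholds for virus spread on networks. \emph{Annals of Applied Probability}, 18, 2008.

\bibitem{Karp} R.~M. Karp. The transitive closure of a random digraph. \emph{Random Structures \& Algorithms}, 1, 1990.

\bibitem{KKHR} X.~Ke, A.~Khan, M.~Al Hasan, and R.~Rezvansangsari. Reliability maximization in uncertain graphs. arXiv:1903.08587.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{Theory of Computing}, 11, 2015.

\bibitem{LSV} R.~Lemonnier, K.~Scaman, and N.~Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. In \emph{NIPS}, 2014. arXiv:1407.4744.

\bibitem{LCL} Y.~Lin, W.~Chen, and J.~C.~S. Lui. Boosting information spread: an algorithmic approach. In \emph{ICDE}, 2017.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

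\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{TPE} H.~Tong, B.~A. Prakash, T.~Eliassi-Rad, M.~Faloutsos, and C.~Faloutsos. Gelling, and melting, large graphs by edge manipulation. In \emph{CIKM}, 2012.

\end{thebibliography}

\end{document}
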